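# Deterministic Newton-System Methods for SDP and Monotone SDLCPs Need Θ(min{n², √n log(1/ε)}) Solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods for semidefinite programming and monotone semidefinite linear complementarity problems of order $n$ that start at a central point and see the data only by solving Newton systems. The coefficient may be any positive definite operator, the iterates are unrestricted, and all other computation is free. For every relative accuracy $\epsilon\le 1/8$, the worst-case number of solves is $\Theta(\min\{n^2,\sqrt n\log(1/\epsilon)\})$. Thus the classical interior-point bound remains optimal until it allows enough solves to read the whole problem. If each factorization serves at most $p\le n/(\log n)^2$ solves and is then discarded, the number of factorizations is $\Theta(\min\{n^2/p,\sqrt{n/p}\,\log(1/\epsilon)\})$. For the remaining $p\le n^2$ we determine it up to a factor $O(\log n)$.

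**Keywords** Higher order method, semidefinite programming, monotone semidefinite linear complementarity problems, factorization, oracle complexity

**AMS subject classifications** 90C22, 90C33, 90C51, 90C60

## 1 Introduction

A higher order interior-point method factorizes one Newton coefficient and uses it for several right hand sides [10]. Shida [17] stressed that this matters particularly for semidefinite programming (SDP) and monotone semidefinite linear complementarity problems (SDLCPs), where the factorization is dense. Under nondegeneracy, he obtained local order $p+1$ from $p$ derivatives of the weighted trajectory of the Alizadeh-Haeberly-Overton (AHO) direction. These trajectories are analytic at their limit under strict complementarity [16]. Without that condition, superlinear convergence is proved in [11] under a uniform regularity assumption.

Such theorems do not say when the fast phase begins. The general global bound is $O(\sqrt n\log(1/\epsilon))$ iterations [6, 14], and old factorizations have long been reused to lower the cost of an iteration [14, Chapter 8]. The lower bounds in [1, 3, 19] restrict either the update or the neighborhood of the central trajectory. Oracle lower bounds such as [2, 4] concern matrix-vector products. We have found no published lower bound covering all methods based on Newton systems.

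We determine how much a factorization can give in the worst case, at every accuracy. Let $\mathrm{fac}(n,p,\epsilon)$ be the least number of factorizations, each serving at most $p$ solves, with which a deterministic method reaches relative accuracy $\epsilon$ on all problems. Subsection 2.2 gives the precise model.

**Theorem 1.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $1\le p\le n^2$, $0<\epsilon\le1/8$, and*
$$\Phi=\min\left\{n^2/p,\ \big(1+\sqrt{n/p}\big)\log(1/\epsilon)\right\}.$$
*Then $c\,\Phi/\log n\le \mathrm{fac}(n,p,\epsilon)\le C\Phi$. If $p\le n/(\log n)^2$, then $\mathrm{fac}(n,p,\epsilon)\ge c\,\Phi$.*

The case $p=1$ is the statement in the title. Whatever its order, no such method has a worst-case superlinear phase before it has made about $n^2$ solves. For linear programming, $n$ solves reveal all the data, so the long range between $n$ and $n^2$ is a semidefinite phenomenon.

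That range is also the main difficulty. We use a resisting oracle in the sense of Nemirovski and Yudin [13], which must hide each new direction from all earlier answers. Linear algebra suffices while there are far fewer than $n$ answers. To continue, the oracle drives the scaling along a random walk, under which every combination of old answers becomes nearly of low rank. A quantitative form of Flanders' theorem [5] then gives a block of order $n/2$ on which all old answers nearly vanish.

Section 2 contains the model and the tools. Section 3 proves the lower bounds, and Section 4 gives the matching algorithm. Section 5 contains concluding remarks.

We count only accesses to the data, in exact real arithmetic. Randomized methods, such as the one in [18], are not covered.

## 2 Preliminaries

### 2.1 Monotone SDLCP and SDP

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices, with $\langle X,Y\rangle=\operatorname{Tr}XY$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $s_1\ge s_2\ge\cdots$ for singular values. For a subspace $M\subset\mathbb R^n$, $P_M$ is the orthogonal projection and $\mathcal S(M)$ is the space of symmetric matrices with range in $M$.

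A subspace $\mathcal F_0\subset\mathcal S\times\mathcal S$ is monotone if $\langle U,V\rangle\ge0$ on it, and maximal monotone if it also has dimension $n(n+1)/2$. Every monotone subspace lies in a maximal one. The monotone SDLCP asks for $X,Y\succeq O$ in $\mathcal F=(X^0,Y^0)+\mathcal F_0$ with $\langle X,Y\rangle=0$. We assume that a central point is known and scale it to $(X^0,Y^0)=(I,I)$.

If $\mathcal F$ contains a positive definite pair, then for each $t>0$ it contains exactly one pair $t(Z_t,Z_t^{-1})$ with $Z_t\succ O$, and this pair is continuous in $t$ [6, Theorem 3.1].

The case $\mathcal F_0=\mathcal L\times\mathcal L^\perp$ is the SDP
$$v(\mathcal L)=\min\{\operatorname{Tr}X: X\in I+\mathcal L,\ X\succeq O\}.$$

### 2.2 Newton Systems

A *factorization* is the choice of a linear operator $H$ on $\mathcal S$ with $\langle U,HU\rangle>0$ for $U\ne O$. It need not be self-adjoint. A *solve* is the choice of $R\in\mathcal S$, and its answer is the unique pair with
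$$HU+V=R,\qquad (U,V)\in\mathcal F_0. \tag{1}$$
Only the latest $H$ is available. A *method* makes these choices as arbitrary functions of the earlier answers and has no other access to $\mathcal F_0$.

The NT and HRVW/KSH/M systems have the form (1), as do Newton systems of barriers with positive definite Hessians. The AHO system has $H=L_X^{-1}L_Y$, where $L_XZ=XZ+ZX$. For $U=L_XZ$,
$$\langle U,HU\rangle=\operatorname{Tr}Z(XY+YX)Z+2\operatorname{Tr}ZXZY,$$
so this $H$ is allowed throughout the neighborhood used in [17]. Infeasibility residuals are absorbed by shifting $(U,V)$.

We consider two tasks:

- **(A)** For a monotone SDLCP, return $(X,Y)\in\mathcal F$ with $X,Y\succeq O$ and $\langle X,Y\rangle\le\epsilon n$.
- **(B)** For an SDP, return a number within $\epsilon n$ of $v(\mathcal L)$.

A solution of (A) gives the solution $\operatorname{Tr}X$ of (B). We prove the lower bounds for (B) and the upper bounds for (A), so Theorem 1.1 holds for either task.

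### 2.3 Compatible Pairs

Until the end of Section 3, $n$ exceeds a sufficiently large absolute constant. The symbols $c,c_1,c_2,c_3$ denote positive absolute constants.

The resisting oracle keeps orthogonal subspaces $\mathcal P,\mathcal D\subset\mathcal S$ such that all its answers lie in $\mathcal P\times\mathcal D$. Call $X,Y\succeq O$ *compatible* if $X-X^0\perp\mathcal D$ and $Y-Y^0\perp\mathcal P$. For such a pair put
$$\pi=\langle X,Y\rangle,\qquad \sigma=\langle X-X^0,Y-Y^0\rangle,\qquad G=\sigma-\pi .$$
Note that $G=\langle X^0,Y^0\rangle-\langle X,Y^0\rangle-\langle X^0,Y\rangle$ is affine.

**Lemma 2.1.** *Both $\mathcal L=\mathcal P$ and $\mathcal L=\mathcal D^\perp$ produce the answers given so far, and $v(\mathcal P)-v(\mathcal D^\perp)\ge G$ for every compatible pair.*

*Proof:* The first claim follows from uniqueness in (1). Clearly $v(\mathcal D^\perp)\le\operatorname{Tr}X$. If $X'\in I+\mathcal P$ and $X'\succeq O$, then $\langle X'-I,Y-I\rangle=0$ gives $\operatorname{Tr}X'\ge n-\operatorname{Tr}Y$. ∎

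Given $W\succ O$ and $t>0$, *passing to the frame $(W,t)$* means the following. Primal matrices ($X$, $X^0$, members of $\mathcal P$) are replaced by $t^{-1}W^{-1/2}(\cdot)W^{-1/2}$. Dual matrices ($Y$, $Y^0$, $R$, members of $\mathcal D$) are replaced by $t^{-1}W^{1/2}(\cdot)W^{1/2}$. This preserves compatibility, positive definiteness of $H$, and the fact that $X^0Y^0$ is a multiple of $I$. It divides $\pi,\sigma,G$ by $t^2$.

Fix $H$ and a decomposition $\mathcal P=\mathcal P_0+\mathcal P_1$. Let $E$ be the projection onto $\mathcal P_0^\perp$ along $H\mathcal P_0$. Put $\tilde H=EH$ and $q(Z)=\langle Z,\tilde HZ\rangle$. For some $Z_0\in\mathcal P_0$ we have $\tilde HZ=H(Z+Z_0)$, and then $q(Z)=\langle Z+Z_0,H(Z+Z_0)\rangle$. Hence $q\ge0$, with equality only on $\mathcal P_0$.

**Lemma 2.2.** *Let $(X,Y)$ be compatible, let $x=X-X^0$, and let a solve with right hand side $R$ be requested. Suppose that $X+\Delta X\succeq O$, $Y+\Delta Y\succeq O$, and that for some $Z\in\mathcal S$:*

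1. *$\Delta X,\Delta Y,Z$ are orthogonal to $\mathcal P,\mathcal D,\tilde H\mathcal P_1,\tilde Hx,ER,X,Y,X^0,Y^0$;*
2. *$\Delta X$ is orthogonal to $\Delta Y,\tilde HZ,\tilde H^*Z$;*
3. *$\langle Z,\Delta Y\rangle=\sigma$ and $q(\Delta X)\ge4q(Z)$.*

*Then the solve can be answered, adding one vector to each of $\mathcal P_1$ and $\mathcal D$, so that $(X+\Delta X,Y+\Delta Y)$ is compatible with the same $\pi,\sigma,G$.*

*Proof:* Choose $s\in[0,1/2]$ with $s(1-s)q(\Delta X)=q(Z)$. Put $e=s\Delta X-Z$ and $u=x+e$, so that $u\perp\mathcal D$. As $H$ is positive definite, there is $U\in\mathcal P'=\mathcal P+\mathbb Ru$ with $V=R-HU\perp\mathcal P'$. Answer $(U,V)$, and add $u$ to $\mathcal P_1$ and $V$ to $\mathcal D$.

By 1–3, $\langle Y+\Delta Y-Y^0,u\rangle=\sigma-\sigma=0$. Next,
$$V=EV\in ER+\tilde H\mathcal P_1+\mathbb R(\tilde Hx+\tilde He),$$
where $\mathcal P_1$ is the space before the update. Therefore $\langle x+\Delta X,V\rangle=\langle\Delta X-e,V\rangle$ is a multiple of
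$$\langle\Delta X-e,\tilde He\rangle=s(1-s)q(\Delta X)-q(Z)=0 .$$
The remaining claims follow from 1 and 2. ∎

### 2.4 Spaces of Nearly Low Rank Matrices

Flanders [5] showed that a linear space of matrices of small rank has a large common zero block. We need a stable version. Write $\mathcal V_{\mathbb C}$ for the complexification of $\mathcal V\subset\mathcal S$.

**Lemma 2.3.** *Let $\eta>0$, and suppose that $s_r(V)\le\eta\|V\|_F$ for all $V\in\mathcal V_{\mathbb C}$. Then there is $M\subset\mathbb R^n$ of codimension at most $2r$ with $\|P_MZP_M\|_F\le2\sqrt n\,\eta\|Z\|_F$ for all $Z\in\mathcal V$.*

*Proof:* Let $V$ maximize $\log\det(\eta^2I+V^*V)-n\|V\|_F^2$ on $\mathcal V_{\mathbb C}$. Stationarity along $\mathbb RV$ gives
$$n\|V\|_F^2=\operatorname{Tr}V^*V(\eta^2I+V^*V)^{-1}\le n.$$
Hence $s_r(V)\le\eta$. The derivative $\partial_z\partial_{\bar z}$ of the objective along $V+zZ$ is nonpositive at $z=0$, which reads
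$$\eta^2\operatorname{Tr}\big[(\eta^2I+V^*V)^{-1}Z^*(\eta^2I+VV^*)^{-1}Z\big]\le n\|Z\|_F^2 .$$
Let $M$ consist of the real vectors in the spectral subspace of $V^*V$ for $[0,\eta^2]$. Its codimension is at most $2r$. Since $V$ is symmetric, $VV^*=\overline{V^*V}$, so both inverses above dominate $P_M/(2\eta^2)$. ∎

### 2.5 Random Scalings

Put $\Lambda=e^{90}$ and $k=\lfloor n/32\rfloor\ge n/64$. Let $D_0$ be diagonal, with $2k$ entries $\Lambda$, $2k$ entries $\Lambda^{-1}$, and all other entries $1$. Let $D=\Omega D_0\Omega^T$, with $\Omega$ Haar distributed on $SO(n)$. Then $D$ and $D^{-1}$ have the same law, and $\mathbb ED=\tau I$ with $\Lambda/32\le\tau\le\Lambda$.

We use the following concentration inequality [9, Chapter 5]. If $f$ is $L$-Lipschitz on $SO(n)$ for the Frobenius norm, then
$$\Pr\{f\ge\mathbb Ef+s\}\le\exp(-cns^2/L^2). \tag{2}$$

**Lemma 2.4.** *Let $\mathcal V\subset\mathcal S$ have dimension at most $c_1n^2$. With probability at least $3/4$, there are $A,B\in\mathcal B=\{\Lambda^{-2}I\preceq\cdot\preceq32I\}$ with $A-I\perp\mathcal V$, $B-I\perp\mathcal V$ and*
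$$\|A-D/\tau\|_F\le\Lambda^{-2}\sqrt n,\qquad\|B-D^{-1}/\tau\|_F\le\Lambda^{-2}\sqrt n .$$

*Proof:* By symmetry it suffices to find $A$ with probability $7/8$. By the minimax theorem, the least value of $\|A-D/\tau\|_F^2$ under the constraints is $\sup_{V\in\mathcal V}\phi(V)$, where
$$\phi(V)=\min_{A\in\mathcal B}\big\{\|A-D/\tau\|_F^2+\langle V,A-I\rangle\big\}.$$
Taking $A=D/\tau\in\mathcal B$ gives $\mathbb E\phi(V)\le0$. For each $V$, $\phi(V)$ is $4096\sqrt n$-Lipschitz in $\Omega$. By (2), it exceeds $\Lambda^{-4}n/2$ with probability at most $e^{-cn^2}$.

Taking $A=I-\frac12\operatorname{sign}V$ shows that $\phi(V)\le0$ when $\|V\|_*\ge2048n$. Also, $\phi$ is $32$-Lipschitz in $V$ for the trace norm. The ball $\|V\|_*\le2048n$ in $\mathcal V$ has a $(\Lambda^{-4}n/64)$-net with $e^{O(\dim\mathcal V)}$ points. A union bound finishes the proof when $c_1$ is small. ∎

For a complex matrix $V$ put $m_j(V)=\frac1j\sum_{i\le j}\log s_i(V)$. Horn's inequality and the arithmetic-geometric mean inequality give
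$$m_j(V_1V_2)\le m_j(V_1)+m_j(V_2),\qquad m_j(V)\le\tfrac12\log(\|V\|_F^2/j). \tag{3}$$
For $V$ of rank at least $4k$, define the scale invariant quantity
$$\Psi(V)=m_k(V)-m_{4k}(V).$$
It satisfies $0\le\Psi(V)\le\log(s_1(V)/s_{4k}(V))$. The next lemma resembles the separation of Lyapunov exponents of random matrix products, with very small failure probability.

**Lemma 2.5.** *There is $c_2$ such that, with $\kappa=c_2n^2$, the following holds for every complex $V$ of rank at least $4k$. The variable $\xi=\Psi(D^{1/2}VD^{1/2})-\Psi(V)-34$ satisfies $\mathbb Ee^{-\kappa\xi}\le1/2$.*

*Proof:* Let $\Gamma=(\Gamma_1,\Gamma_2)$ be an $n\times2k$ real standard Gaussian matrix with two $n\times k$ blocks, and put $d=\det\Gamma_1^TV\Gamma_2$. The Cauchy-Binet formula gives $\mathbb E|d|^2\ge(k!)^2e^{2km_k(V)}$.

For a positive semidefinite quadratic form $Q$ in a standard Gaussian vector, concavity of the logarithm gives
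$$\mathbb E\log Q\ge\log\mathbb EQ+\mathbb E\log\chi_1^2\ge\log\mathbb EQ-2.$$
Apply this to the conditional expectations of $|d|^2$, one column at a time. It follows that $\frac1k\mathbb E\log|d|\ge m_k(V)+\log k-3$.

The $\Lambda$-eigenspace of $D$ is distributed as the range of $\Gamma$. If $P$ is the projection onto this range, then $\frac1k\log|d|\le m_k(PVP)+2\log\|\Gamma\|$, and $\mathbb E\|\Gamma\|\le2\sqrt n$. Thus $f=m_k(D^{1/2}VD^{1/2})$ satisfies
$$\mathbb Ef\ge\log\Lambda+m_k(V)-3-\log(4n/k)\ge m_k(V)+81 .$$

Replacing $\Omega$ by $\Omega'$ replaces $D^{1/2}VD^{1/2}$ by $N(D^{1/2}VD^{1/2})N^T$, where $\|N-I\|_F\le2\Lambda\|\Omega-\Omega'\|_F$. Since $m_k(N)\le\|N-I\|_F/\sqrt k$, the function $f$ is $(4\Lambda/\sqrt k)$-Lipschitz. By (2), $f\ge m_k(V)+80$ except with probability $e^{-170c_2n^2}$, for a suitable $c_2$.

By (3), we always have $f\ge m_k(V)-90$ and $m_{4k}(D^{1/2}VD^{1/2})\le m_{4k}(V)+45$. So $\xi\ge1$ outside the exceptional event, and $\xi\ge-169$ always. Hence $\mathbb Ee^{-\kappa\xi}\le2e^{-\kappa}\le1/2$. ∎

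## 3 Lower Bound on the Number of Factorizations

**Theorem 3.1.** *There are $c,c_3$ such that the following holds for large $n$ and $\epsilon\le1/8$. Suppose that a method performs task (B) with at most $F$ factorizations of at most $p$ solves each, and that $K=Fp\le c_3n^2$. Then $F\ge c\log(1/\epsilon)/\log n$. If $p\le n/(\log n)^2$, then $F\ge c\sqrt{n/p}\,\log(1/\epsilon)$.*

Put
$$\gamma=3600\Lambda^{-2},\quad\theta=\Lambda^{-2}/4,\quad\rho=\Lambda^{-6},\quad T=\lceil22\log n\rceil .$$
The oracle works in stages $0,1,\dots$, and we shall use at most $n^3$ of them. Throughout, $\dim\mathcal P\le K$ and $\dim\mathcal D\le K$. Each stage begins with a frame and a compatible pair such that
$$X\succeq I,\quad Y\succeq I,\quad\pi\le(1+\Lambda^{-2})n,\quad\gamma n\le G\le3\gamma n. \tag{4}$$
Initially $\mathcal P=\mathcal D=\{O\}$. We take the pair $(t_0I,t_0I)$ and the frame $(I,t_0)$, where $t_0\in[1/3,1/2]$ solves $1-2t_0=\gamma t_0^2$.

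The oracle also keeps a finite list of *marked* matrices, each primal or dual, which are transformed with the frame. The *age* of a marked matrix is the number of stages completed since it was marked. Its *weight* is $w(V)=\exp(-\kappa(\Psi(V)-2\,\mathrm{age}))$.

**Procedure 3.2. (One Stage of the Oracle)**

**Step 1 (Marking):** Take $(\rho^2/e)^T$-nets of minimal size in the unit spheres of $\mathcal P_{\mathbb C}$ and $\mathcal D_{\mathbb C}$, for the spectral norm. Mark their members of rank at least $4k$, as primal and dual respectively. Also mark $I$ as dual.

**Step 2 (Squeezing):** Choose $D$ such that the conclusion of Lemma 2.4 holds for $\mathcal V=\mathcal P+\mathcal D+\operatorname{span}\{X^0,Y^0\}$, and
$$\sum_Vw(V)e^{-\kappa\xi_V}\le\sum_Vw(V). \tag{5}$$
Here $\xi_V$ is the variable of Lemma 2.5, formed with $D$ for dual $V$ and with $D^{-1}$ for primal $V$. Replace $(X,Y)$ by $(X-I+A,\ Y-I+B)$.

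**Step 3 (Answering):** Answer some solves, possibly none. Keep a compatible pair with unchanged $\pi$ and $G$, and with $X\succeq A/2$, $Y\succeq B/2$.

**Step 4 (Rescaling):** Pass to the pair and the frame given by Lemma 3.3. ∎

By Markov's inequality, (5) holds with probability at least $1/2$, so Step 2 is possible for small $c_3$. It preserves compatibility and $G$. Lemma 2.4 gives $\langle A,B\rangle\le n/\tau^2+64\Lambda^{-2}n\le1088\Lambda^{-2}n$. The excess $X-I$, $Y-I$ adds at most $32(\pi-n)$ to the new inner product, where $\pi$ is the value in (4). Hence, after Step 2,
$$\pi\le1120\Lambda^{-2}n\le\gamma n/3\le G/3,\qquad 0<\sigma\le4\gamma n\le n. \tag{6}$$

The proof of Theorem 3.1 rests on four lemmas.

**Lemma 3.3.** *After Step 3, there are $t\ge1/\Lambda$, a matrix $\rho I\preceq W\preceq\rho^{-1}I$, and a compatible pair that satisfies (4) in the frame $(W,t)$. Moreover, $N=D^{-1/2}W^{1/2}$ satisfies $m_j(N)\le8$ and $m_j(N^{-1})\le8$ for all $j\ge k$.*

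*Proof:* Let $\bar z=(\bar X,\bar Y)$ be the pair after Step 3, with values $\bar\pi,\bar\sigma,\bar G$. The subspace $\mathcal P\times\mathcal D+\mathbb R(\bar X-X^0,\bar Y-Y^0)$ is monotone. Extend it to a maximal monotone $\mathcal G$.

The form $(U,V)\mapsto\langle U,V\rangle$ is positive semidefinite on $\mathcal G$ and vanishes on $\mathcal P\times\mathcal D$, so $\mathcal P\times\mathcal D$ lies in its kernel. Thus every positive semidefinite pair $(X,Y)\in(X^0,Y^0)+\mathcal G$ is compatible. The triangle inequality for this form gives
$$0\le\langle X,\bar Y\rangle+\langle\bar X,Y\rangle\le\pi+\bar\pi-(\sqrt\sigma-\sqrt{\bar\sigma})^2=2\sqrt{\sigma\bar\sigma}-G-\bar G. \tag{7}$$

Consider the central pairs $z_s=s(Z_s,Z_s^{-1})$ of $(X^0,Y^0)+\mathcal G$. When $ns^2=\bar\sigma/12$, (7) and $\bar\pi\le\bar\sigma/4$ give
$$\sigma(z_s)\ge(1-3^{-1/2})^2\bar\sigma\ge2ns^2.$$
When $ns^2=\langle X^0,Y^0\rangle$, which is at least $\bar G\ge3\bar\sigma/4$, we have $z_s=(X^0,Y^0)$ and $\sigma(z_s)=0$. By continuity, $G(z_s)=2\gamma ns^2$ for some $s\ge\sqrt{\gamma/12}$. Then (7) gives $2\gamma ns^2\le2\sqrt{8\gamma}\,ns$, so $s\le\Lambda/20$.

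Put $\nu=\Lambda^{-2}/20$, $t=(1-\nu)s\ge1/\Lambda$, and $(X,Y)=(1-\nu)z_s+\nu\bar z$. The function $G$ is affine, and $\pi$ is convex on $(X^0,Y^0)+\mathcal G$. Since $\bar G\le36ns^2$ and $\bar\pi\le12ns^2$, we obtain
$$\gamma nt^2\le G\le3\gamma nt^2,\qquad\pi\le(1+\Lambda^{-2})nt^2 .$$
Also $\nu\bar X,\nu\bar Y\succeq\frac12\nu\Lambda^{-2}I\succeq t\rho I$. Let $W$ be obtained by clipping the eigenvalues of $Z_s$ to $[\rho,\rho^{-1}]$. Then $X\succeq t(Z_s+\rho I)\succeq tW$, and likewise $Y\succeq tW^{-1}$. This proves (4).

Now $\sigma\le2nt^2$, so (7) is at most $360nt/\Lambda$. Using $\bar X\succeq A/2$, $\bar Y\succeq B/2$ and $\tau\le\Lambda$, we get
$$\langle W,\tau B\rangle+\langle\tau A,W^{-1}\rangle\le720n .$$
Lemma 2.4 gives $\operatorname{Tr}A^{-1}D/\tau\le2n$ and $\operatorname{Tr}B^{-1}D^{-1}/\tau\le2n$. Therefore each of
$$N=\big[D^{-1/2}(\tau B)^{-1/2}\big]\big[(\tau B)^{1/2}W^{1/2}\big],\qquad N^{-1}=\big[W^{-1/2}(\tau A)^{1/2}\big]\big[(\tau A)^{-1/2}D^{1/2}\big]$$
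has two factors whose squared Frobenius norms are at most $2n$ and $720n$. For $j\ge n/64$, (3) gives the bound $\frac12\log(128\cdot46080)<8$. ∎

**Lemma 3.4.** *Consider the beginning of a stage $j\ge T$. Let $\mathcal P_0,\mathcal D_0$ be the spaces $\mathcal P,\mathcal D$ from the beginning of stage $j-T$, written in the present frame.*

1. *There are $M\subset\mathbb R^n$ with $\dim M\ge n/2$ and a linear isometry $\iota:\mathcal S(M)\to(\mathcal P_0+\mathcal D_0)^\perp$ such that $\|\iota C-C\|_F\le\|C\|_F/n$.*
2. *The product $Q=W_{j-T}^{1/2}\cdots W_{j-1}^{1/2}$ of the last $T$ frame changes satisfies $\Psi(Q^TQ)\ge T$.*

*Proof:* Up to a scalar, Step 4 sends a dual $V$ to $N^T(D^{1/2}VD^{1/2})N$, and a primal $V$ to $N^{-1}(D^{-1/2}VD^{-1/2})N^{-T}$. By (3) and Lemma 3.3, the outer factors change $\Psi$ by at most $32$. So $\Psi(V)$ increases by at least $\xi_V+2$, and by (5) the total weight does not increase in Step 4.

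A newly marked matrix has weight at most $1$. The number of matrices ever marked is at most
$$n^3\Big(1+2\big(3(e/\rho^2)^T\big)^{2K}\Big)\le e^{\kappa T}$$
if $c_3$ is small. Hence every weight is at most $e^{\kappa T}$, and a marked matrix of age $T$ has $\Psi\ge T$. Applied to $I$, this proves 2.

Let $V$ be a unit vector of either complexified space at stage $j-T$, and let $V'$ be the nearest net point. Denote their present forms, without the scalar factors, by $V_T$ and $V'_T$. Then $s_{4k}(V_T')\le e^{-T}\|V_T'\|$; this is trivial if $V'$ has rank below $4k$. Each stage changes norms by a factor in $[\rho,\rho^{-1}]$, so $\|V_T-V_T'\|\le e^{-T}\|V_T\|$. It follows that $s_{4k}(V_T)\le3e^{-T}\|V_T\|$.

Apply Lemma 2.3 to $\mathcal P_0$ and to $\mathcal D_0$, and intersect the two subspaces. The intersection $M$ has dimension at least $n-16k\ge n/2$. The projection of $C\in\mathcal S(M)$ onto $\mathcal P_0\oplus\mathcal D_0$ has norm at most $12\sqrt n\,e^{-T}\|C\|_F\le\|C\|_F/(2n)$. Take for $\iota$ the isometric polar factor of the projection of $\mathcal S(M)$ into $(\mathcal P_0+\mathcal D_0)^\perp$. ∎

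For $j<T$ we put $\mathcal P_0=\mathcal D_0=\{O\}$ and $M=\mathbb R^n$, and we let $\iota$ be the identity.

**Lemma 3.5.** *Let $p\le n/(\log n)^2$ and $\ell=\lfloor\frac{\theta}{80}\sqrt{n/p}\rfloor$. Then Step 3 of every stage can answer all solves of $\ell$ factorizations.*

*Proof:* Let $\mathcal P_1,\mathcal D_1$ be spanned by the vectors added in this stage and the preceding $T$ stages. Each has dimension at most $(T+1)\ell p\le\theta n$. Put $h=\lceil\theta^{-1}\sqrt{n/p}\,\rceil$ and $a\vee b=ab^T+ba^T$.

*Families.* For an orthonormal family $\mathbf a=(a_1,\dots,a_r)$ in $M$ with sum $\omega$, let
$$C(\mathbf a)=\omega\omega^T-\sum_ia_ia_i^T=\sum_i(a_1+\dots+a_{i-1})\vee a_i .$$
Given $\mathcal W\subset\mathcal S(M)$, the last expression shows how to make $C(\mathbf a)\perp\mathcal W$: choose the $a_i$ in turn, each under at most $\dim\mathcal W$ linear conditions. Appending a family $\mathbf a'$ with sum $\alpha$ increases $C(\mathbf a)$ by $\omega\vee\alpha+C(\mathbf a')$.

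For each factorization we build one family for $X$ and one for $Y$, and add $\theta\,\iota C(\cdot)$ to the respective matrix. All vectors used in the stage are mutually orthogonal. There are at most $5ph$ per factorization, hence at most $n/8$ in all.

Any sum $C$ of these matrices $C(\cdot)$ has $C\succeq-I$ and $\|C\|_F\le n$. Thus $\theta\,\iota C\succeq-2\theta I=-\frac12\Lambda^{-2}I$. This keeps $X\succeq A/2$ and $Y\succeq B/2$.

*A new factorization.* Form $\tilde H$ and $q$ from $H$ and $\mathcal P_0$. For $0\ne\omega\in M$, let $\lambda(\omega)$ be the $\lceil\frac12\dim M\rceil$-th smallest eigenvalue of the quadratic form
$$a\mapsto q(\iota(\omega\vee a))/|\omega|^2\qquad(a\in M).$$
Let $\mathcal W_0=\iota^*\operatorname{span}\{\mathcal P_1,\mathcal D_1,X,Y,X^0,Y^0\}$, taken at this moment. Call a family *admissible* if it has between $ph$ and $2ph$ members, is orthogonal to the vectors of earlier factorizations in this stage, and has $C(\cdot)\perp\mathcal W_0$.

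Admissible families form a nonempty compact set. Start the $Y$-family with one whose sum $b$ minimizes $\lambda$, and put $\lambda_0=\lambda(b)$. Start the $X$-family with an admissible family of size $ph$ orthogonal to it. These additions preserve compatibility, $\pi$ and $G$.

*A solve.* Let $\omega^+$ and $\omega^-$ be the present sums of the $X$-family and the $Y$-family. Put
$$\mathcal W=\mathcal W_0+\iota^*\operatorname{span}\{\mathcal P_1,\mathcal D_1,\tilde H\mathcal P_1,\tilde Hx,ER,X,Y\}.$$
Then $\dim\mathcal W+2\le n/100$.

The form of $b$ is at most $\lambda_0|a|^2$ on a subspace of dimension at least $n/4$. In this subspace choose $h$ new vectors $\mathbf b'$, with sum $\beta$, such that $b\vee\beta$, $\omega^-\vee\beta$ and $C(\mathbf b')$ are orthogonal to $\mathcal W$. This is possible because each vector faces at most $n/8+3n/100$ linear conditions. Put
$$\Delta Y=\theta\,\iota\big(\omega^-\vee\beta+C(\mathbf b')\big),\qquad Z=\frac{\sigma}{2\theta|b|^2h}\,\iota(b\vee\beta).$$
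Since $b^T\omega^-=|b|^2\ge ph$ and $|\beta|^2=h$, we have
$$\langle Z,\Delta Y\rangle=\sigma,\qquad q(Z)\le\frac{\lambda_0\sigma^2}{4\theta^2ph^2}.$$

Add $\iota^*\tilde HZ$ and $\iota^*\tilde H^*Z$ to $\mathcal W$. The $X$-family is still admissible, since it has grown at most $p-1$ times, by increments orthogonal to $\mathcal W_0$. Hence $\lambda(\omega^+)\ge\lambda_0$, and the form of $\omega^+$ is at least $\lambda_0|a|^2$ on a subspace of dimension at least $n/4$.

In this subspace choose $h$ new vectors $\mathbf a'$, with sum $\alpha$, such that $\omega^+\vee\alpha$ and $C(\mathbf a')$ are orthogonal to $\mathcal W$. Put
$$\Delta X=\theta\,\iota\big(\omega^+\vee\alpha+C(\mathbf a')\big).$$
Negating all of $\mathbf a'$ negates the first term and fixes the second. For one of the two signs, the parallelogram law gives
$$q(\Delta X)\ge\theta^2q(\iota(\omega^+\vee\alpha))\ge\lambda_0\theta^2ph^2 .$$
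As $\theta^2ph^2\ge n\ge\sigma$, we have $q(\Delta X)\ge4q(Z)$. Also $\Delta X\perp\Delta Y$, because the families have orthogonal spans and $\iota$ is an isometry. Orthogonality to $\mathcal P_0+\mathcal D_0$ is built into $\iota$. Lemma 2.2 now answers the solve, and we append $\mathbf a'$ and $\mathbf b'$ to their families. ∎

**Lemma 3.6.** *For any $p\le n^2$, all solves of one factorization can be answered within $T+1$ stages.*

*Proof:* Use Lemma 2.2 with $\mathcal P_0=\{O\}$, so that $q(U)=\langle U,HU\rangle$. Put $d=3K+10$. Let $\lambda^+$ and $\lambda^-$ be the $d$-th largest and the $d$-th smallest eigenvalues of $q$ in the present frame.

Suppose first that $\lambda^+\ge n^{11}\lambda^-$. For each solve, choose $\Delta Y$ in the span of the bottom $d$ eigenvectors and $\Delta X$ in the span of the top $d$. Give both the Frobenius norm $r=\theta/n^2$, and put $Z=\sigma\Delta Y/r^2$. Conditions 1 and 2 of Lemma 2.2 impose at most $3K+9$ equations on each, so they can be met. Condition 3 holds for large $n$, because
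$$q(\Delta X)\ge n^{11}\lambda^-r^2\ge4\lambda^-n^2/r^2\ge4q(Z).$$
The total changes of $X$ and $Y$ have norm at most $pr\le\theta$, as Step 3 permits.

Otherwise, $\lambda^-\le q(U)/\|U\|_F^2\le n^{11}\lambda^-$ on a subspace $\mathcal M$ of codimension at most $2d$. Run $T$ stages without answering. Let $Q$ be as in Lemma 3.4, and write $s_i=s_i(Q^TQ)$.

The numbers $\log(s_i/s_{4k})$ for $i\le k$ lie in $[0,1080T]$ and have mean at least $T$. So at least $k/2160$ of them are at least $T/2$. Let $M_1$ be spanned by the corresponding left singular vectors of $Q$, and $M_2$ by those of index at least $4k$.

Up to a scalar, the new form of $U$ is $\tilde U=Q^{-1}UQ^{-T}$. Therefore
$$q(U)\ge e^T\lambda^-s_{4k}^2\|\tilde U\|_F^2\ \text{ on }\mathcal M\cap\mathcal S(M_1),\qquad q(U)\le n^{11}\lambda^-s_{4k}^2\|\tilde U\|_F^2\ \text{ on }\mathcal M\cap\mathcal S(M_2).$$
Both subspaces have dimension at least $d$ if $c_3$ is small. Since $e^T\ge n^{22}$, the first case applies in the new frame. ∎

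*Proof of Theorem 3.1:* We have $F\ge1$, because $v(\{O\})=n$ and $v(\mathcal S)=0$. Suppose that the oracle answers everything within $J\ge1$ stages. By (4) and Lemma 3.3, its last pair has
$$G\ge\gamma nt_0^2\Lambda^{-2(J-1)}\ge n\Lambda^{-2J}$$
in the original coordinates. The method returns the same number for the two problems of Lemma 2.1. Hence $2\epsilon\ge\Lambda^{-2J}$, that is,
$$J\ge\frac1{180}\log\frac1{2\epsilon}. \tag{8}$$

By Lemma 3.6 we may take $J\le(T+1)F\le n^3$. This proves the first claim.

Now let $p\le n/(\log n)^2$. Then $\ell\ge\frac\theta{160}\sqrt{n/p}$ for large $n$, and Lemma 3.5 allows $J\le\lceil F/\ell\rceil$.

We claim that $F>\ell$. The construction of Lemma 3.5 also applies, in the original coordinates, to the initial pair $(I/3,I/3)$. This pair has $\sigma=4n/9$ and $G=n/3>2\epsilon n$, so $\ell$ factorizations cannot suffice.

Thus $J\le2F/\ell$, and (8) proves the second claim. ∎

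## 4 A Matching Higher Order Algorithm

The algorithm applies Halpern's iteration to a splitting of the centering equation in a fixed frame. Splitting methods were applied to barrier problems in [8], and the proximity measure below is the divergence used in [15].

Let $192\le p\le n$, $\delta=\frac1{20}\sqrt{p/n}$ and $t_i=e^{-i\delta}$. Put $\varphi(S)=(S^2+4I)^{1/2}$.

**Algorithm 4.1.**

**Step 1:** Let $i=0$, $W_0=I$ and $(X^0,Y^0)=(I,I)$.

**Step 2 (Factorization):** Write $\mathcal F$ in the frame $(W_i,t_{i+1})$, and factorize the identity operator of this frame. For $S\in\mathcal S$, one solve gives the pair $(\tilde X,\tilde Y)\in\mathcal F$ with $\tilde X+\tilde Y=\varphi(S)$. Write $\mathcal T(S)=\tilde X-\tilde Y$.

**Step 3 (Solves):** Let $S_0=O$ and $S_j=\frac j{j+1}\mathcal T(S_{j-1})$ for $j=1,\dots,p-1$. Put $S=S_{p-1}$. Let $(\hat X,\hat Y)$ be the pair defining $\mathcal T(S)$, in the original coordinates.

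**Step 4:** Put $\tilde W=(\varphi(S)+S)/2$ and $W_{i+1}=W_i^{1/2}\tilde WW_i^{1/2}$. Put $(X^{i+1},Y^{i+1})=\frac12(X^i+\hat X,\ Y^i+\hat Y)$. Increase $i$ by one and go to Step 2. ∎

**Theorem 4.2.** *For every monotone SDLCP with $(I,I)\in\mathcal F$, the pairs $(X^i,Y^i)$ are positive definite, lie in $\mathcal F$, and satisfy $\langle X^i,Y^i\rangle\le2n\exp(-i\sqrt{p/n}/10)$.*

*Proof:* For $t>0$ put $\tilde Z_t=W_i^{-1/2}Z_tW_i^{-1/2}$ and
$$g_i(t)=\operatorname{Tr}(\tilde Z_t+\tilde Z_t^{-1})-2n+2 .$$
Comparing eigenvalues gives $\|\tilde Z_t-\tilde Z_t^{-1}\|_F\le g_i(t)$.

The map $\varphi$ is nonexpansive in the Frobenius norm, since its scalar version is $1$-Lipschitz. By monotonicity, $\mathcal T$ is nonexpansive too. It has the fixed point $S^*=\tilde Z_{t_{i+1}}-\tilde Z_{t_{i+1}}^{-1}$, and $\|S_j-S^*\|_F\le\|S^*\|_F$ by induction. For such a map, Lieder [7] proved that $\|\mathcal T(S_j)-S_j\|_F\le2\|S^*\|_F/(j+1)$. So $\Delta=(\mathcal T(S)-S)/2$ satisfies
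$$\|\Delta\|_F\le g_i(t_{i+1})/p,\qquad\|S\|_F\le2g_i(t_{i+1}).$$

In the frame, $(\hat X,\hat Y)$ is $(\tilde W+\Delta,\tilde W^{-1}-\Delta)$. Monotonicity between this pair and $r(\tilde Z_t,\tilde Z_t^{-1})$, where $r=t/t_{i+1}$, gives
$$g_{i+1}(t)\le2+n\frac{(1-r)^2}r+\big\langle\Delta,\ \tilde Z_t-\tilde Z_t^{-1}-S/r\big\rangle . \tag{9}$$

Let $a=p/24$. We claim that $g_i(t_{i+j})\le2^ja$ for all $i,j\ge0$. For $r=e^{-j\delta}$ we have $1/r\le2^j$ and
$$2+n(1-r)^2/r\le2+2^{j+1}n\delta^2\le2^ja/2 .$$
For $i=0$, monotonicity with $(I,I)$ gives $g_0(t)\le2+n(1-t)^2/t$, which proves the claim. If the claim holds for $i$, then $\|\Delta\|_F\le1/12$ and $\|S\|_F\le4a$. At $t=t_{i+1+j}$, the last term of (9) is then at most $\frac1{12}(2^{j+1}a+4a\,2^j)=2^ja/2$. The claim follows.

Consequently,
$$\hat X\succeq t_{i+1}\big(W_{i+1}-\tfrac1{12}W_i\big),\qquad\hat Y\succeq t_{i+1}\big(W_{i+1}^{-1}-\tfrac1{12}W_i^{-1}\big),\qquad\langle\hat X,\hat Y\rangle\le1.1\,nt_{i+1}^2 .$$
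Induction gives $X^i\succeq t_iW_i/2$ and $Y^i\succeq t_iW_i^{-1}/2$. The gap is convex on $\mathcal F$, and $(2e^{2\delta}+1.1)/2\le2$. Hence $\langle X^i,Y^i\rangle\le2nt_i^2$. ∎

*Proof of Theorem 1.1:* Solving (1) for a basis of right hand sides reveals $\mathcal F_0$, so $\mathrm{fac}\le\lceil n^2/p\rceil$. This gives the upper bound when $n<192$ or when the first term of $\Phi$ is the smaller one. Otherwise use Theorem 4.2. If $p>n$, use only $n$ solves per factorization. If $p<192$, repeat each factorization a bounded number of times.

For bounded $n$, the lower bounds follow from $\mathrm{fac}\ge1$. For large $n$, either $p\cdot\mathrm{fac}>c_3n^2$ or Theorem 3.1 applies. This settles the cases $p\le n/(\log n)^2$ and $p\ge n$.

Between them, let $p_0=\lfloor n/(\log n)^2\rfloor$. Splitting each factorization into groups of $p_0$ solves gives
$$\mathrm{fac}(n,p,\epsilon)\ge\frac{p_0}{2p}\,\mathrm{fac}(n,p_0,\epsilon)\ge c\,\Phi/\log n .$$ ∎

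## 5 Concluding Remarks

For deterministic methods based on Newton systems, $p$ solves per factorization reduce the worst-case number of factorizations by a factor of order $\sqrt p$, as long as $p\le n/(\log n)^2$. No further gain is possible until the solves are numerous enough to reveal the problem. This is consistent with the local order $p+1$ in [17], because our hard problem depends on the method and on $\epsilon$. Our constants are extremely small. We control neither the bit size nor the degeneracy of the hard problems, and Theorem 1.1 is not a lower bound on arithmetic operations.

The following questions are not settled here:

- Whether the factor $\log n$ in Theorem 1.1 can be replaced by the exact dependence on $p$ when $p>n/(\log n)^2$.
- Whether the same bounds hold, at every accuracy, for randomized methods.
- How many factorizations are needed if several may be stored and used alternately. The bound on the total number of solves is unaffected by this change.
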